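# Minimax estimation of goodness of fit in nonparametric quantile regression

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G20, 62C20

**Keywords:** Check loss; Conditional quantile; Minimax rate; Model comparison; Single-index model

**Abstract.** Quantile regression models are commonly compared by their average check loss. The benchmark for such comparisons is $R$, the expected check loss of the true conditional quantile. We find the minimax exponent for estimating $R$ from independent observations with $d$ covariates on a cube. The conditional quantile is $s$-Hölder, the design density is bounded above and below, and the errors have a bounded fourth moment. Their conditional density is bounded above and below near zero and is $\beta$-Hölder at zero, $0<\beta\le1$. Neither density need be smooth in the covariates. If the constant in these bounds is large enough, the exponent is

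$$\min\{1/2,\ 2s/d,\ (2+\beta)s/(2s+d)\}.$$

One estimator, which uses only an upper bound on $s$, attains it up to logarithmic factors. For $s>d/(2+2\beta)$ this estimator is asymptotically equivalent to the average loss of the true quantile function. For $s<d/(2+2\beta)$ no estimator is uniformly root-$n$ consistent. We apply the results to the comparison of covariate sets and to the loss caused by imposing a single index.

## 1. Introduction

This paper determines how accurately the best attainable fit of a quantile regression can be estimated. For $\tau\in(0,1)$, let $\theta(\mathbf x)$ be the $\tau$th conditional quantile of a response $y$ given $d$ covariates $\mathbf x$. Let $\rho(t)=t\{\tau-I(t<0)\}$ be the check function of Koenker and Bassett [1]. Our target is

$$R=E\rho(y-\theta(\mathbf x))=\min_qE\rho(y-q(\mathbf x)),\tag{1}$$

where the minimum is over measurable functions. It is the quantile counterpart of the residual variance, and the quantity needed for a nonparametric version of the coefficient of determination of Koenker and Machado [2].

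The question comes from Wu, Yu and Yu [3]. They fit single-index models $\theta(\mathbf x)=g(\mathbf x^\top\boldsymbol\gamma)$ with two sets of covariates and rank the fits by in-sample check loss. They point out that this ignores model complexity and that the theory of goodness of fit for quantiles is scarce. They propose effective degrees of freedom as a topic for further work. Counts of interpolated observations have been used for that purpose [4,5]. We ask what any correction for complexity can achieve when the aim is to estimate (1). This is the aim when we measure what a set of covariates can explain, or what a single-index restriction gives up.

The usual estimator of an optimal risk evaluates a fitted predictor on held-out data. See Williamson et al. [6] for general losses and Dorn et al. [7] for the closely related average conditional value at risk. Its bias is the excess risk of the predictor, which in the worst case is of order at least $n^{-2s/(2s+d)}$ for an $s$-smooth function [8]. Root-$n$ inference by this route needs $s>d/2$. We know of no weaker published condition for (1) without smoothness of the design and error densities in $\mathbf x$.

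More is known for squared loss. Following Bickel and Ritov [9], Robins et al. [10,11] found the root-$n$ threshold $s=d/4$ for the expected conditional variance. Below it, the rate under a known design is $n^{-4s/(4s+d)}$. Newey and Robins [12] reach the threshold by double cross-fitting. A rough design can slow down related problems [13,14]. For quantiles, Zhang et al. [15] construct higher-order estimators of marginal quantile treatment effects, and Jin and Syrgkanis [16] give structure-agnostic lower bounds for linear functionals of a conditional quantile. These targets differ from (1).

Second-order corrections are harder for the check loss because its curvature is the conditional error density at a single point, which may be an arbitrary bounded function of $\mathbf x$. Suppose that this density is $\beta$-Hölder in the error at zero. Under Assumptions (i)–(iv) below, with a large enough constant, we prove that the minimax rate is $n^{-\alpha+o(1)}$, where

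$$\alpha=\min\Big\{\frac12,\frac{2s}{d},\frac{(2+\beta)s}{2s+d}\Big\}=\begin{cases}2s/d,&s\le\beta d/4,\\ (2+\beta)s/(2s+d),&\beta d/4\le s\le d/(2+2\beta),\\ 1/2,&s\ge d/(2+2\beta).\end{cases}\tag{2}$$

For Lipschitz error densities, this halves the smoothness required for root-$n$ inference, from $d/2$ to $d/4$. The lower bound holds with a uniform design. Hence, whenever $\alpha<1/2$, the problem is polynomially harder than its least squares counterpart under that design.

Section 2 gives the model and the estimator. Section 3 states the upper bound, the limit distribution and the lower bound. Section 4 treats model comparison, and Section 5 concludes. The Appendix contains the proofs.

## 2. The model and estimation

### 2.1. The model

We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf x,y)$, with $\mathbf x\in[0,1]^d$ and $d$ fixed. The error $e=y-\theta(\mathbf x)$ has conditional distribution function $F(t|\mathbf x)$, and $F(0|\mathbf x)=\tau$. For $s>0$, $0<\beta\le1$ and $M\ge1$, let $\mathcal P=\mathcal P(s,\beta,M)$ be the class of laws satisfying the following.

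**Assumptions**

(i) The density $p$ of $\mathbf x$ satisfies $1/M\le p\le M$.

(ii) The derivatives of $\theta$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

(iii) On $|t|\le1/M$, $F(\cdot|\mathbf x)$ has a density with $1/M\le f(t|\mathbf x)\le M$ and $|f(t|\mathbf x)-f(0|\mathbf x)|\le M|t|^\beta$.

(iv) $Ee^4\le M$.

The functions $p$ and $f$ need only be measurable in $\mathbf x$. We write $\lambda(\mathbf x)=p(\mathbf x)f(0|\mathbf x)$.

### 2.2. Bandwidths

Fix a polynomial degree $\ell\ge0$. Put $L=\lceil\log n\rceil$, $N=\lfloor n/L^2\rfloor$ and

$$h_j=L^{-j},\qquad m_j=Nh_j^d,\qquad b_j=Lm_j^{-1/2},\qquad J=\max\{j\ge0:b_j\le L^{-4}\}.\tag{3}$$

We take $n$ large enough for $J$ to be defined.

At level $j$, divide $[0,1]^d$ into cubes of side $h_j$. Let $V_j$ consist of the functions that are polynomials of degree at most $\ell$ on each cube. These spaces increase with $j$. For a cube $Q$, let $\phi_Q$ be the vector of basis polynomials, orthonormal under the uniform distribution on $Q$, obtained by rescaling one fixed basis.

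For a finite signed measure $\nu$, write $\langle g,\nu\rangle=\int g\,d\nu$, and define $\Pi_j\nu\in V_j$ by

$$\Pi_j\nu=\phi_Q^\top\,|Q|^{-1}\int_Q\phi_Q\,d\nu\quad\text{on }Q.$$

We identify a function with the measure having that density. On functions, $\Pi_j$ is then the orthogonal projection onto $V_j$.

### 2.3. The estimator

Set aside $4J+7$ disjoint blocks of $N$ observations. The remaining $n_1=n-o(n)$ observations form the main sample. For a function $q$, the sign measure of a block is

$$\hat\mu[q]=N^{-1}\sum_i\{\tau-I(y_i\le q(\mathbf x_i))\}\delta_{\mathbf x_i}.$$

**Step 0.** On the first block, let $\tilde\theta_j$ minimize $\sum_i\rho(y_i-q(\mathbf x_i))$ over $q\in V_j$. Using the same block, let $j_0$ be the smallest $j\le J$ such that

$$\|\Pi_k\hat\mu[\tilde\theta_j]\|_\infty\le b_k\quad\text{for all }j\le k\le J.\tag{4}$$

Take $j_0=J$ if there is none. The pilot is $\tilde\theta=\tilde\theta_{j_0}$. Write

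$$\tilde e=y-\tilde\theta(\mathbf x),\qquad S=\tau-I(\tilde e\le0),\qquad K_b(t)=I(|t|\le b)/(2b).$$

**Step 1.** From a fresh block compute $\nu_{j_0}=\hat\mu[\tilde\theta]$. For $j=j_0,\dots,J$, use two further fresh blocks to compute two versions, $\check\lambda_j$ and $\hat\lambda_j$, of the measure

$$N^{-1}\sum_iK_{b_j}(\tilde e_i)\delta_{\mathbf x_i}.$$

Let $G_j$ be the inverse of the map $v\mapsto\Pi_j(v\check\lambda_j)$ on $V_j$, or zero if this map is singular. Set

$$u_j=G_j\Pi_j\nu_j,\qquad\nu_{j+1}=\nu_j-u_j\hat\lambda_j.\tag{5}$$

**Step 2.** Repeat Step 1 with the same pilot and fresh blocks, obtaining $u'_{j_0},\dots,u'_J$.

**Step 3.** With $i$ ranging over the main sample, compute

$$\hat R=\frac1{n_1}\sum_i\Big[\rho(\tilde e_i)-\frac{S_i}2\sum_j(u_j+u_j')(\mathbf x_i)+\frac12\sum_{j,k}K_{b_jb_k}(\tilde e_i)u_j(\mathbf x_i)u'_k(\mathbf x_i)\Big].\tag{6}$$

The estimator does not depend on $s$, $\beta$ or $M$.

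To motivate it, put $r=\theta-\tilde\theta$. The first term of (6) overestimates $R$ by about $\frac12\int\lambda r^2$. Removing this excess requires a nearly unbiased estimate of $r$, and therefore very small cubes. On such cubes $\lambda$ can be estimated only with a wide residual window, whose bias would multiply all of $r$. Recursion (5) splits $r$ across scales and gives each piece its own window. Large coarse pieces get narrow windows, and wide windows act only on pieces with small means.

This assignment of windows, including the products $b_jb_k$ in (6), is the new ingredient. The local fits follow Chaudhuri [17]. Rule (4) combines ideas of Lepski [18] and Davies and Kovac [19]. The two independent copies are as in [12], and the coarse-to-fine ordering is familiar from multigrid methods.

## 3. Large sample properties

### 3.1. Upper bound and limit distribution

**Theorem 1.** *Let $0<s\le\ell+1$ and $0<\beta\le1$. There is a constant $C$ such that, uniformly over $\mathcal P(s,\beta,M)$,*

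$$\hat R=\frac1n\sum_{i=1}^n\rho(e_i)+O_p\Big((\log n)^C\big\{n^{-2s/d}+n^{-(2+\beta)s/(2s+d)}\big\}\Big)+o_p(n^{-1/2}).\tag{7}$$

*In particular, $\hat R-R=O_p(n^{-\alpha}(\log n)^C)$ uniformly.*

**Proof.** See Appendix A.1. □

Let $\hat\sigma^2$ be the sample variance of the $\rho(\tilde e_i)$ in the main sample.

**Theorem 2.** *If $d/(2+2\beta)<s\le\ell+1$, then, uniformly over $\mathcal P(s,\beta,M)$,*

$$\hat R=\frac1n\sum_{i=1}^n\rho(y_i-\theta(\mathbf x_i))+o_p(n^{-1/2}),\qquad\sqrt n(\hat R-R)/\hat\sigma\xrightarrow{D}N(0,1).$$

**Proof.** See Appendix A.2. □

Above the threshold, $\hat R$ therefore does as well to first order as the average loss computed with $\theta$ known. The usual normal confidence interval has uniform asymptotic coverage.

### 3.2. Lower bound

**Theorem 3.** *There is $M_0=M_0(\tau)$ with the following property. For every $s>0$, $0<\beta\le1$ and $M\ge M_0$ there is a constant $C$ such that*

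$$\liminf_{n\to\infty}\ \inf_{\tilde R}\ \sup_{P\in\mathcal P(s,\beta,M)}P\Big(|\tilde R-R|>n^{-\alpha}\exp(-C\sqrt{\log n})\Big)\ge\frac12,\tag{8}$$

*where the infimum is over all estimators. The bound remains true if $\mathbf x$ is known to be uniform and $y$ is known to be bounded.*

**Proof.** See Appendix A.3. □

**Remark 1.** For $\beta=1$, the proof uses only response densities whose derivatives in $y$ of every order are uniformly bounded. Smoothness in $y$ beyond Lipschitz continuity therefore cannot improve the exponent.

**Remark 2.** Take $s=2$, as for the link function in [3], and $\beta=1$. The condition $s>d/2$ allows three covariates. Theorem 2 allows seven. Theorem 3 rules out a uniform root-$n$ rate with nine or more, whatever correction for complexity is used.

## 4. Application to model comparison

Fix $\Gamma>0$. Let $\mathcal G$ consist of the functions $g(\mathbf x^\top\boldsymbol\gamma)$ on $[0,1]^d$ with $\|\boldsymbol\gamma\|=1$, $|g|\le\Gamma$ and $g$ Lipschitz with constant $\Gamma$. The loss caused by the single-index restriction is

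$$\Lambda=\min_{q\in\mathcal G}E\rho(y-q(\mathbf x))-R.$$

We estimate it by $\hat\Lambda=R_n^{\mathcal G}-\hat R$, where $R_n^{\mathcal G}=\min_{q\in\mathcal G}n^{-1}\sum_i\rho(y_i-q(\mathbf x_i))$. Apart from a factor of two, $R_n^{\mathcal G}$ is the in-sample criterion of [3], evaluated at its minimizer over $\mathcal G$. The single-index model need not be correct.

**Theorem 4.** *(a) Under the conditions of Theorem 1, $\hat\Lambda-\Lambda=O_p(n^{-\alpha}(\log n)^C)$ uniformly. If $\alpha<1/2$ and $M\ge M_0$, the lower bound (8) holds with $\Lambda$ in place of $R$.*

*(b) For a fixed law satisfying the conditions of Theorem 2, suppose that a unique function $q_0\in\mathcal G$ minimizes the expected loss. Then*

$$\sqrt n(\hat\Lambda-\Lambda)\xrightarrow{D}N\big(0,\operatorname{var}\{\rho(y-q_0(\mathbf x))-\rho(e)\}\big).$$

*(c) For a fixed law, suppose that two covariate vectors, not necessarily nested, each satisfy the conditions of Theorem 2 with the same response. Denote their errors, risks and estimators by $e^{(k)},R^{(k)},\hat R^{(k)}$, $k=1,2$. Then*

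$$\sqrt n\{\hat R^{(1)}-\hat R^{(2)}-R^{(1)}+R^{(2)}\}\xrightarrow{D}N\big(0,\operatorname{var}\{\rho(e^{(1)})-\rho(e^{(2)})\}\big).$$

**Proof.** See Appendix A.4. □

The limits in (b) and (c) are degenerate when the two functions being compared coincide.

## 5. Conclusions

Under Assumptions (i)–(iv) with $M$ large enough, the optimal check loss has minimax exponent (2) and root-$n$ threshold $s=d/(2+2\beta)$. One estimator attains the exponent for all $s\le\ell+1$ and $0<\beta\le1$.

We have not determined the subpolynomial factor below the threshold, or whether a root-$n$ rate is possible exactly at it. The powers of $L$ in (3) were chosen to keep the proofs short and require very large samples. Tuning for moderate samples remains to be studied.

## Appendix

Constants $c,C$, and those implied by $O(\cdot)$, depend only on $\tau,d,\ell,s,\beta,M$, and in A.4 also on $\Gamma$. Statements hold for all $n$ beyond a bound depending on the same quantities. For functions, $O(\cdot)$ refers to the supremum norm.

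We use two standard inequalities.

**Talagrand's inequality for VC type classes** (see [20]). *Let a suitably measurable class of functions be bounded by $U$ and have $L_2$ covering numbers at most $(A/\delta)^v$ under every probability measure. Suppose that $Eg^2\le\sigma^2$ throughout the class, $N\le n$ and $N\sigma^2\ge\log n$. For i.i.d. $Z_i$, with probability at least $1-n^{-3}$,*

$$\sup_g\Big|\sum_{i=1}^N\{g(Z_i)-Eg\}\Big|\le C(U,A,v)(N\sigma^2\log n)^{1/2}.$$

**Efron–Stein inequality** ([21], Theorem 3.1). *If $T$ is a square-integrable function of independent variables, and $T_i$ does not depend on the $i$th of them, then $\operatorname{var}T\le\sum_iE(T-T_i)^2$.*

### A.1. Proof of Theorem 1

Let $j_*$ be the smallest $j$ with $h_j^s\le m_j^{-1/2}$, and put $\varepsilon=b_{j_*}$. From (3),

$$j_*<J<L,\qquad h_{j_*}^s\le\varepsilon/L,\qquad\varepsilon\le L^Cn^{-s/(2s+d)},\qquad h_J\le L^Cn^{-1/d}.\tag{9}$$

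Put $a_j=(b_j+\varepsilon)^\beta$. Since $b_{j+1}/b_j=L^{d/2}$ and $b_J\le L^{-4}$,

$$b_j\le a_j,\qquad\sum_{j\le J}a_j\to0,\qquad\sum_{j\le J}b_j^{1/2}\le Cb_J^{1/2},\qquad\sum_{i<j}b_i\le CL^{-d/2}b_j.\tag{10}$$

On a cube, the supremum of a polynomial of degree at most $\ell$ is equivalent to the Euclidean norm of its coefficients in the basis $\phi_Q$. In particular, the $\Pi_j$ are uniformly bounded on $L_\infty$.

The mean of $\hat\mu[q]$ is the function

$$\mu[q](\mathbf x)=p(\mathbf x)\{\tau-F(q(\mathbf x)-\theta(\mathbf x)|\mathbf x)\}.$$

**Lemma 1.** *With probability tending to one uniformly over $\mathcal P$,*

$$j_0\le j_*,\qquad\|\tilde\theta-\theta\|_\infty\le C\varepsilon,\qquad\|\Pi_k\mu[\tilde\theta]\|_\infty\le2b_k\quad(j_0\le k\le J).$$

**Proof.** Fix a cube $Q$ of level $k$ and a component $\phi$ of $\phi_Q$. As $q$ ranges over polynomials of degree at most $\ell$, the functions

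$$I_Q(\mathbf x)\phi(\mathbf x)\{\tau-I(y\le q(\mathbf x))\}$$

form a bounded VC type class with second moments at most $C|Q|$. Also $m_k\ge L^{10}$, and there are at most $n$ cubes over all levels. Talagrand's inequality and a union bound show that, with probability tending to one,

$$\|\Pi_k(\hat\mu[q]-\mu[q])\|_\infty\le Cb_kL^{-1/2}\quad\text{for all }k\le J,\ q\in V_k.\tag{11}$$

We work on this event.

Let $\pi\in V_{j_*}$ be a piecewise Taylor polynomial of $\theta$, so that $\|\pi-\theta\|_\infty\le C\varepsilon/L$. Take a cube $Q$ of level $j_*$ and $v\in V_{j_*}$ supported on $Q$ with $\|v\|_\infty=1$.

The function $-v\mu[\pi+tv]$ is pointwise nondecreasing in $t$ and is $O(\varepsilon/L)$ at $t=0$. By (i) and (iii), it increases by at least $tv^2/M^2$ between $0$ and $t\le1/(2M)$. The mean of $v^2$ over $Q$ is at least $c$. With (11), this gives, for all $t\ge0$,

$$-|Q|^{-1}\langle v,\hat\mu[\pi+tv]\rangle\ge c\min\{t,1/(2M)\}-C\varepsilon L^{-1/2}.\tag{12}$$

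The left side is a positive multiple of a subgradient of the convex function $t\mapsto\sum_i\rho(y_i-\pi(\mathbf x_i)-tv(\mathbf x_i))$. It is positive at $t=C'\varepsilon L^{-1/2}$ for large $C'$, for every $Q$ and $v$. The minimization defining $\tilde\theta_{j_*}$ separates over cubes, so

$$\|\tilde\theta_{j_*}-\theta\|_\infty\le C\varepsilon L^{-1/2}.$$

Hence $\mu[\tilde\theta_{j_*}]=O(\varepsilon L^{-1/2})$. By (11), condition (4) holds at $j=j_*$, and so $j_0\le j_*$.

It follows that $\tilde\theta\in V_{j_*}$ and $\|\Pi_{j_*}\hat\mu[\tilde\theta]\|_\infty\le\varepsilon$. Write $\tilde\theta=\pi+tv$ on $Q$. The left side of (12) is then at most $\varepsilon$, so $t\le C\varepsilon$. The last assertion follows from (4) and (11). □

From now on we condition on a first block for which the conclusions of Lemma 1 hold. Level indices run from $j_0$ to $J$. Put

$$r=\theta-\tilde\theta,\qquad\mu=\mu[\tilde\theta],\qquad\lambda^{(b)}(\mathbf x)=p(\mathbf x)E\{K_b(\tilde e)|\mathbf x\},\qquad\lambda_j=\lambda^{(b_j)}.$$

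Since $\tilde e=e+r(\mathbf x)$, Assumption (iii) gives, for $0<b\le b_J$,

$$\mu=\lambda r+O(\varepsilon^{1+\beta}),\qquad\lambda^{(b)}=\lambda+O((b+\varepsilon)^\beta),\qquad E\{K_b(\tilde e)^2|\mathbf x\}\le C/b.\tag{13}$$

*The operators $G_j$.* The maps $A_j:v\mapsto\Pi_j(v\lambda)$ and $v\mapsto\Pi_j(v\check\lambda_j)$ on $V_j$ are block diagonal, with blocks

$$A_Q=|Q|^{-1}\int_Q\phi_Q\phi_Q^\top\lambda,\qquad\hat A_Q=m_j^{-1}\sum_{\mathbf x_i\in Q}K_{b_j}(\tilde e_i)\phi_Q(\mathbf x_i)\phi_Q(\mathbf x_i)^\top.$$

The eigenvalues of $A_Q$ lie in $[M^{-2},M^2]$. By (13),

$$E\hat A_Q=A_Q+O(a_j),\qquad E\|\hat A_Q-E\hat A_Q\|^2\le C/(m_jb_j)\le Cb_j.$$

Each summand of $\hat A_Q$ is $O(1/(m_jb_j))$, and $m_jb_j\ge L^6$. By Bernstein's inequality and a union bound, all eigenvalues of all $\hat A_Q$, in both copies, exceed $1/(2M^2)$ with probability at least $1-Cn\exp(-cL^6)$.

We may therefore replace $\hat A_Q^{-1}$ by $\Phi(\hat A_Q)$, where $\Phi$ applies $t\mapsto1/\max\{t,1/(2M^2)\}$ to the eigenvalues. We make this replacement and keep the notation $G_j$.

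The map $\Phi$ is bounded and is Lipschitz in the Frobenius norm on symmetric matrices. Moreover,

$$\|\Phi(\hat A_Q)-A_Q^{-1}+A_Q^{-1}(\hat A_Q-A_Q)A_Q^{-1}\|\le C\|\hat A_Q-A_Q\|^2.$$

This follows from the Neumann series when $\|\hat A_Q-A_Q\|\le1/(2M^2)$, and from boundedness otherwise. Taking expectations,

$$\bar G_j:=EG_j=A_j^{-1}+O(a_j),\qquad\bar G_j^{-1}=A_j+O(a_j).\tag{14}$$

These bounds hold block by block, and hence as operator bounds in both $L_2$ and $L_\infty$.

The map $\Pi_j^\lambda g=A_j^{-1}\Pi_j(\lambda g)$ is the orthogonal projection onto $V_j$ for the norm $\|g\|_\lambda^2=\int\lambda g^2$. It is uniformly bounded on $L_\infty$. Since $\tilde\theta\in V_j$, Lemma 1 and (ii) give

$$\|r-\Pi_j^\lambda r\|_\infty\le C\min(\varepsilon,h_j^s).\tag{15}$$

Define

$$\bar u_j=Eu_j,\qquad D_j=\|\bar u_j\|_\infty,\qquad\bar r_j=\sum_{i\le j}\bar u_i,\qquad T=\varepsilon^{1+\beta}+\sum_ja_jD_j,$$

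with $\bar r_{j_0-1}=0$.

**Lemma 2.** *We have $\max_jD_j+\|\bar r_J\|_\infty\le C\varepsilon$ and*

$$\|r-\bar r_J\|_\infty+T\le L^C(\varepsilon^{1+\beta}+h_J^s).$$

**Proof.** The operator $G_j$ is independent of $\nu_j$, and $\hat\lambda_j$ is independent of $u_j$. Thus $\bar u_j=\bar G_j\Pi_jE\nu_j$ and, by (13),

$$E\nu_j=\mu-\sum_{i<j}\lambda_i\bar u_i=\lambda(r-\bar r_{j-1})+O(T).$$

By (14), $A_j\bar u_j=\Pi_jE\nu_j+O(a_jD_j)$. Apply $A_j^{-1}$ and use $\bar r_{j-1}\in V_j$ to obtain

$$\bar r_j=\Pi_j^\lambda r+O(T),\tag{16}$$

with a constant that does not depend on $j$.

Together with (15), this gives $D_j\le C(\varepsilon+T)$ for all $j$, and $D_j\le C(h_{j-1}^s+T)$ for $j>j_*$. Insert the first bound in the definition of $T$. Since $\sum a_j\to0$, we get $T\le C\varepsilon$, which proves the first assertion.

Next use both bounds, noting that $a_j\le C\varepsilon^\beta$ for $j\le j_*$ and $a_j\le Cb_j^\beta$ for $j>j_*$. After absorbing the term $CT\sum a_j$,

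$$T\le CL\varepsilon^{1+\beta}+C\sum_{j>j_*}b_j^\beta h_{j-1}^s.$$

The summands form a geometric sequence, so the largest is the first or the last. The first is at most $L^{d\beta/2}\varepsilon^{1+\beta}$, and the last is at most $L^sh_J^s$. This bounds $T$. Finally apply (15) and (16) at $j=J$. □

**Lemma 3.** *For every level $j$ and every bounded measurable $g$,*

$$\sup_{\mathbf x}Eu_j(\mathbf x)^2\le Cb_j^2,\qquad\operatorname{var}\langle g,u_j\rangle\le C\|g\|_2^2/N.$$

**Proof.** Let $\sigma_j^2=\max_QE\sup_Q|\Pi_j\nu_j|^2$, where $Q$ ranges over the cubes of level $j$. Since the blocks of $G_j$ are bounded, $E\sup_Q|u_j|^2\le C\sigma_j^2$. We have

$$\Pi_j\nu_j=\Pi_j\nu_{j_0}-\sum_{i<j}\Pi_j(u_i\hat\lambda_i).$$

On $Q$, the coefficients of the first term have mean $O(b_j)$ by Lemma 1, and variance $O(1/m_j)$. Given $u_i$, the coefficients of the $i$th summand have second moment at most

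$$C\sup_Q|u_i|^2\{1+1/(m_jb_i)\},$$

by (13). The cube $Q$ lies in one cube of level $i$, and $m_j^{-1/2}\le b_j$. Minkowski's inequality therefore gives

$$\sigma_j\le C_1b_j+C_1\sum_{i<j}\sigma_i(1+b_jb_i^{-1/2}).$$

If $\sigma_i\le2C_1b_i$ for all $i<j$, the sum is $o(b_j)$ uniformly in $j$, by (10). Induction gives $\sigma_j\le2C_1b_j$, and with it the first assertion.

For the second, fix $w\in V_j$. Let $g_Q$ and $w_Q$ be the coefficient vectors of $\Pi_jg$ and $w$ on $Q$. Then

$$\langle g,G_jw\rangle=\sum_Q|Q|\,g_Q^\top\Phi(\hat A_Q)w_Q.$$

Deleting from $\hat A_Q$ the summand of one observation changes this by at most $C\|g_Q\|\|w_Q\|K_{b_j}(\tilde e_i)/N$. By the Efron–Stein inequality and (13),

$$\operatorname{var}\langle g,G_jw\rangle\le\frac C{Nb_j}\sum_Q|Q|\,\|g_Q\|^2\|w_Q\|^2.$$

Take $w=\Pi_j\nu_j$, which is independent of $G_j$ and has $E\|w_Q\|^2\le Cb_j^2$. This yields

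$$E\langle g,(G_j-\bar G_j)\Pi_j\nu_j\rangle^2\le Cb_j\|g\|_2^2/N.\tag{17}$$

Conditioning on $u_j$ and using (13) again,

$$E\langle gu_j,\hat\lambda_j-\lambda_j\rangle^2\le\frac C{Nb_j}\int g^2Eu_j^2\le Cb_j\|g\|_2^2/N.\tag{18}$$

Since $\bar G_j$ is symmetric, (5) gives

$$\langle g,\nu_{j+1}\rangle=\langle g-\bar G_j\Pi_j(\lambda_jg),\nu_j\rangle-\langle\lambda_jg,(G_j-\bar G_j)\Pi_j\nu_j\rangle-\langle gu_j,\hat\lambda_j-\lambda_j\rangle.$$

The second term has mean zero given $\nu_j$, and the third has mean zero given $(\nu_j,G_j)$. The three terms are therefore uncorrelated. By (13) and (14),

$$\|g-\bar G_j\Pi_j(\lambda_jg)\|_\lambda\le\|g-\Pi_j^\lambda g\|_\lambda+Ca_j\|g\|_\lambda\le(1+Ca_j)\|g\|_\lambda.$$

Let $\eta_j$ be the supremum of $N\operatorname{var}\langle g,\nu_j\rangle$ over bounded $g$ with $\|g\|_\lambda\le1$. Then $\eta_{j_0}\le C$, and (17) and (18) give

$$\eta_{j+1}\le(1+Ca_j)^2\eta_j+Cb_j.$$

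By (10), $\max_j\eta_j\le C$. The second assertion now follows from (17) and the identity

$$\langle g,u_j\rangle=\langle\bar G_j\Pi_jg,\nu_j\rangle+\langle g,(G_j-\bar G_j)\Pi_j\nu_j\rangle.\qquad\square$$

*Completion of the proof.* Let $Z_i$ be the bracket in (6) minus $\rho(e_i)$. By Lemma 3, (10), (13) and the independence of the two copies,

$$(EZ_i^2)^{1/2}\le C\varepsilon+C\sum_jb_j+C\sum_{j,k}(b_jb_k)^{1/2}\le Cb_J.$$

Given all the auxiliary blocks, the $Z_i$ are i.i.d. Denote their conditional mean by $H$. Then

$$n_1^{-1}\sum_iZ_i=H+o_p(n^{-1/2}).$$

We have

$$H=H_0-\frac12\sum_j\langle\mu,u_j+u_j'\rangle+\frac12\sum_{j,k}\int\lambda^{(b_jb_k)}u_ju_k',$$

where the nonrandom term is

$$H_0=\int p(\mathbf x)\int_0^{r(\mathbf x)}\{\tau-F(-t|\mathbf x)\}\,dt\,d\mathbf x=\frac12\int\lambda r^2+O(\varepsilon^{2+\beta}).$$

The two copies are independent and have the same means. Hence (13) and Lemma 2 give

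$$EH=\frac12\int\lambda(r-\bar r_J)^2+O(\varepsilon^{2+\beta})+O\Big(\sum_{j,k}\{b_j^\beta b_k^\beta+\varepsilon^\beta\}D_jD_k\Big).$$

The double sum is at most $T^2+CL^2\varepsilon^{2+\beta}$. Applying Lemma 2 once more,

$$|EH|\le L^C(\varepsilon^{2+\beta}+h_J^{2s}).\tag{19}$$

To bound the fluctuation, put $\xi_j=u_j-\bar u_j$ and $\xi_j'=u_j'-\bar u_j$. Then

$$2(H-EH)=-\sum_j\langle\mu,\xi_j+\xi_j'\rangle+\sum_{j,k}\big\{\langle\lambda^{(b_jb_k)}\bar u_k,\xi_j\rangle+\langle\lambda^{(b_jb_k)}u_j,\xi_k'\rangle\big\}.$$

By Lemmas 2 and 3, each term has root mean square at most $Cb_JN^{-1/2}$. For terms of the last type, condition first on $u_j$. There are $O(L^2)$ terms, so

$$(\operatorname{var}H)^{1/2}\le CL^2b_JN^{-1/2}\le CL^{-1}n^{-1/2}.$$

Finally, the averages of $\rho(e_i)$ over the main sample and over the full sample differ by a centered variable with variance $(1/n_1-1/n)\operatorname{var}\rho(e)=o(1/n)$.

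All bounds are uniform on the event of Lemma 1. Substituting (9) into (19) proves (7). □

### A.2. Proof of Theorem 2

If $s>d/(2+2\beta)$, then $(2+\beta)s/(2s+d)>1/2$. Since $\beta\le1$, also $2s/d>1/2$. The expansion follows from (7).

Assumption (iii) bounds $\operatorname{var}\rho(e)$ away from zero. By (iv), the Berry–Esseen theorem applies uniformly, and the sample variance of the $\rho(e_i)$ is uniformly consistent. On the event of Lemma 1, $|\rho(\tilde e_i)-\rho(e_i)|\le C\varepsilon$ for all $i$. Thus $\hat\sigma$ is uniformly consistent as well. □

### A.3. Proof of Theorem 3

We use two priors with matching moments, as Lepski et al. [22] do for nonsmooth functionals and Aronow and Lopatto [13] do for rough designs.

*A family of laws.* Fix a distribution function $F_0$ with $F_0(0)=\tau$ whose density is infinitely differentiable, compactly supported and equal to a constant $c_0>0$ on $[-1,1]$. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Let $\mathbf x$ be uniform and

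$$P(y\le t|\mathbf x)=F_0(t)+\chi(t)\{A(\mathbf x)t+\zeta t|t|^\beta-B(\mathbf x)\},\tag{20}$$

where $A(\mathbf x)$, $B(\mathbf x)$ and the constant $\zeta$ lie in $[0,c_1]$.

For small enough $c_1=c_1(\tau)$, (20) is a distribution function. Its density is $\beta$-Hölder and lies between $c_0/2$ and $2c_0$ on $[-1,1]$. Its $\tau$th quantile is the solution $\theta\in[0,1/4]$ of

$$(c_0+A)\theta+\zeta\theta^{1+\beta}=B.$$

Hence (i), (iii) and (iv) hold for $M\ge M_0(\tau)$.

The derivative of $E\{\rho(y-t)|\mathbf x\}$ in $t$ is $P(y\le t|\mathbf x)-\tau$. Therefore

$$R=\int\big[E\{\rho(y)|\mathbf x\}-W(\mathbf x)\big]d\mathbf x,\qquad W=\int_0^\theta\{B-(c_0+A)t-\zeta t^{1+\beta}\}\,dt.\tag{21}$$

For fixed $\zeta$, the term $E\{\rho(y)|\mathbf x\}$ is affine in $(A,B)$ with constant coefficients. Integration by parts shows that the coefficient of $A$ is $-\int\rho\chi\ne0$.

*The case $\alpha=1/2$.* Take $B=\zeta=0$, and compare $A=0$ with $A=n^{-1/2}/\log n$. Both laws have $\theta=0$. The $\chi^2$ divergence between the two samples tends to zero, while the values of $R$ differ by a constant times $n^{-1/2}/\log n$. This proves (8).

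*The priors.* Now suppose that $\alpha<1/2$, and put $\kappa=\lceil\sqrt{\log n}\rceil$. Let $\pi_0$ and $\pi_1$ put mass $2^{1-\kappa}\binom\kappa i$ at $i/\kappa$, for even and odd $i\in\{0,\dots,\kappa\}$ respectively. By the mean value theorem for finite differences, every smooth $g$ satisfies

$$\Big|\int g\,d(\pi_0-\pi_1)\Big|=2^{1-\kappa}\kappa^{-\kappa}|g^{(\kappa)}(z)|\quad\text{for some }z\in[0,1].\tag{22}$$

In particular, the moments of order less than $\kappa$ agree.

Consider $g(\omega)=1/(c_0+c_1\omega)$ and, when $\beta<1$, $g(\omega)=(1+\omega)^{2+\beta}$. For both, direct differentiation gives $\min_{[0,1]}|g^{(\kappa)}|\ge\kappa!\exp(-C\kappa)$. For these two functions, (22) is therefore at least $\exp(-C\kappa)$.

Divide $[0,1]^d$ into cubes $Q$ of side $h$ with lower corners $\mathbf x_Q$. Let

$$\psi(\mathbf z)=\exp\Big\{-\sum_{i=1}^d\frac1{z_i(1-z_i)}\Big\}$$

on $(0,1)^d$, and $\psi=0$ elsewhere. Every positive power of $\psi$ is infinitely differentiable. Put $\psi_h(\mathbf x)=c_2h^s\psi((\mathbf x-\mathbf x_Q)/h)$ on $Q$, where $c_2$ is a small constant. Under prior $k\in\{0,1\}$, draw the variables $\omega_Q$ independently from $\pi_k$.

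*Case 1: $\alpha=2s/d<1/2$.* Take

$$1/h=\lceil\{n\exp(4\kappa)\}^{1/d}\rceil,\qquad\zeta=0,\qquad A=c_1\omega_Q,\quad B=\psi_h\quad\text{on }Q.$$

Then $\theta=\psi_h/(c_0+c_1\omega_Q)$, which satisfies (ii) for small $c_2$. Also $W=\psi_h^2/\{2(c_0+c_1\omega_Q)\}$.

By (21) and (22), the two prior means of $R$ differ by

$$\Delta\ge h^{2s}\exp(-C\kappa).$$

Under either prior, $R$ is a sum of $h^{-d}$ independent terms, each with range $O(h^d)$. Its standard deviation is $O(h^{d/2})$, which is $o(\Delta)$ because $2s<d/2$.

*Case 2: $\alpha=(2+\beta)s/(2s+d)<\min(1/2,2s/d)$.* By (2), this forces $\beta<1$. Take

$$1/h=\lceil\{n\exp(4\kappa)\}^{1/(2s+d)}\rceil,\qquad\zeta=c_1,\qquad A=0,\quad B=(1+\omega_Q)\psi_h\quad\text{on }Q.$$

Then $\theta=B\Psi(B^\beta)$, where $\Psi(z)$ solves $c_0\Psi+c_1z\Psi^{1+\beta}=1$. By the implicit function theorem, $\Psi$ is infinitely differentiable near zero, with

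$$\Psi(z)=c_0^{-1}-c_1c_0^{-2-\beta}z+O(z^2).$$

Since $\psi^\beta$ is smooth, $\theta$ equals $c_2h^s$ times a function of $(\mathbf x-\mathbf x_Q)/h$ whose derivatives of each order are uniformly bounded and vanish on the boundary of the unit cube. Thus (ii) holds for small $c_2$.

From $\partial W/\partial B=\theta$ we get

$$W=\frac{B^2}{2c_0}-\frac{c_1B^{2+\beta}}{(2+\beta)c_0^{2+\beta}}+O(B^{2+2\beta}).$$

The terms of (21) that are affine or quadratic in $B$ have equal means under the two priors. The remainder is $O(h^{(2+2\beta)s})$, and $h^{\beta s}$ decays polynomially in $n$. By (22), the prior means of $R$ therefore differ by

$$\Delta\ge h^{(2+\beta)s}\exp(-C\kappa).$$

Each cube contributes a term with range $O(h^{d+s})$. The prior standard deviations are $O(h^{s+d/2})$, which is $o(\Delta)$ because $(2+\beta)s<s+d/2$.

In both cases, $\Delta\ge n^{-\alpha}\exp(-C\kappa)$.

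*The two mixtures are indistinguishable.* Let $P_*$ be the law with every $\omega_Q=0$. For $\mathbf x\in Q$, the likelihood ratio of one observation with respect to $P_*$ has the form $1+\omega_QU(\mathbf x,y)$, where $E_*(U|\mathbf x)=0$. Here $|U|\le C$ in Case 1 and $|U|\le Ch^s$ in Case 2. With $w(\mathbf x)=E_*(U^2|\mathbf x)$, the choice of $h$ gives

$$n\int_Qw\le C\exp(-4\kappa).$$

Given the covariates, both mixtures are products over cubes. Let $\mathcal I_Q=\{i:\mathbf x_i\in Q\}$. The difference between their likelihood ratios on $Q$ is

$$\sum_{\mathcal S\subset\mathcal I_Q,\ |\mathcal S|\ge\kappa}\Big\{\int\omega^{|\mathcal S|}d(\pi_0-\pi_1)\Big\}\prod_{i\in\mathcal S}U(\mathbf x_i,y_i).$$

The products are conditionally orthogonal under $P_*$, and their coefficients are at most one in absolute value. The conditional second moment is therefore at most

$$\sum_{\mathcal S\subset\mathcal I_Q,\ |\mathcal S|\ge\kappa}\ \prod_{i\in\mathcal S}w(\mathbf x_i).$$

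Total variation is subadditive over product measures. Averaging over the covariates and applying the Cauchy–Schwarz inequality, we bound the distance between the mixtures by

$$\sum_Q\Big\{\sum_{t\ge\kappa}\binom nt\Big(\int_Qw\Big)^t\Big\}^{1/2}\le Cn\exp(4\kappa)\{C\exp(-4\kappa)\}^{\kappa/2}.$$

This tends to zero because $\kappa^2\ge\log n$.

Given an estimator $\tilde R$, choose the prior whose mean of $R$ is nearer to $\tilde R$. The two error probabilities of this test sum to at least $1-o(1)$. Under each prior, $R$ is within $\Delta/8$ of its mean with probability tending to one. Hence

$$\sup_PP(|\tilde R-R|>\Delta/4)\ge1/2-o(1),$$

which proves (8). □

### A.4. Proof of Theorem 4

Write $P_n$ for the empirical measure, and put $l_q=\rho(y-q(\mathbf x))-\rho(e)$. The class $\mathcal G$ is compact in the supremum norm, and its $\delta$-entropy is at most $C/\delta$ for $\delta\le1$. Also $|l_q|\le\Gamma+M$ and $|l_q-l_{q'}|\le\|q-q'\|_\infty$.

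The bracketing entropy integral is therefore finite, uniformly over $\mathcal P$. By [23, Sections 2.5 and 2.14], $\{l_q:q\in\mathcal G\}$ is Donsker and

$$E\sup_q|(P_n-P)l_q|\le Cn^{-1/2}.$$

(a) It follows that, uniformly,

$$R_n^{\mathcal G}=P_n\rho(e)+\Lambda+O_p(n^{-1/2}).$$

Subtracting (7) gives the upper bound. For any estimator $\tilde\Lambda$, the estimator $R_n^{\mathcal G}-\tilde\Lambda$ of $R$ has error $\Lambda-\tilde\Lambda+O_p(n^{-1/2})$. When $\alpha<1/2$, Theorem 3 then gives the lower bound, with a larger constant $C$.

(b) Compactness, uniqueness and uniform convergence imply that an empirical minimizer $\hat q$ converges to $q_0$ in the supremum norm, in probability. By asymptotic equicontinuity,

$$0\ge P_n(l_{\hat q}-l_{q_0})\ge(P_n-P)(l_{\hat q}-l_{q_0})=o_p(n^{-1/2}).$$

With Theorem 2, this gives $\hat\Lambda=P_nl_{q_0}+o_p(n^{-1/2})$. The central limit theorem completes the argument.

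(c) Subtract the two expansions given by Theorem 2 and apply the central limit theorem. □

## References

[1] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.

[2] R. Koenker, J. Machado, Goodness of fit and related inference processes for quantile regression, Journal of the American Statistical Association 94 (1999) 1296–1310.

[3] T.Z. Wu, K. Yu, Y. Yu, Single-index quantile regression, Journal of Multivariate Analysis 101 (2010) 1607–1621.

[4] R. Koenker, P. Ng, S. Portnoy, Quantile smoothing splines, Biometrika 81 (1994) 673–680.

[5] Y. Li, Y. Liu, J. Zhu, Quantile regression in reproducing kernel Hilbert spaces, Journal of the American Statistical Association 102 (2007) 255–268.

[6] B.D. Williamson, P.B. Gilbert, N.R. Simon, M. Carone, A general framework for inference on algorithm-agnostic variable importance, Journal of the American Statistical Association 118 (2023) 1645–1658.

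[7] J. Dorn, K. Guo, N. Kallus, Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding, Journal of the American Statistical Association 120 (2025).

[8] C.J. Stone, Optimal global rates of convergence for nonparametric regression, Annals of Statistics 10 (1982) 1040–1053.

[9] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā A 50 (1988) 381–393.

[10] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[11] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electronic Journal of Statistics 3 (2009) 1305–1321.

[12] W.K. Newey, J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, 2018, arXiv:1801.09138.

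[13] P.M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, 2026, arXiv:2607.13170.

[14] Y. Hou, Z. Li, Minimax rates for pointwise CATE estimation: the role of design smoothness, 2026, arXiv:2610.18623.

[15] Y. Zhang, L. Liu, Z. Zhang, Higher-order debiased estimators for general treatment models, 2026, arXiv:2606.01706.

[16] J. Jin, V. Syrgkanis, Sharp structure-agnostic lower bounds for general linear functional estimation, 2025, arXiv:2512.17341.

[17] P. Chaudhuri, Nonparametric estimates of regression quantiles and their local Bahadur representation, Annals of Statistics 19 (1991) 760–777.

[18] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory of Probability and Its Applications 35 (1990) 454–466.

[19] P.L. Davies, A. Kovac, Local extremes, runs, strings and multiresolution, Annals of Statistics 29 (2001) 1–65.

[20] E. Giné, A. Guillou, Rates of strong uniform consistency for multivariate kernel density estimators, Annales de l'Institut Henri Poincaré B 38 (2002) 907–921.

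[21] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[22] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113 (1999) 221–253.

[23] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.
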